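\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Zeroth Order Descent with Learned Structured Directions:\\
Near-Optimal Rates for Every Noise Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The S-SZD method of Rando, Molinari, Villa and Rosasco minimizes an
expectation of smooth convex functions on $\R^d$ using finite differences along
$l$ orthogonal directions per sample. Its error bound multiplies the whole
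variance of the gradient noise by $d/l$. We give a variant that learns the metric
in which the directions are orthogonal, with no additional function evaluations.
Its iterates converge almost surely under the same assumptions on the problem.
Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of the noise covariance
at a minimizer; the eigenvectors are unknown. For noise of bounded kurtosis and
any $r$, after $K=\tilde\Omega(dr/l+dr^2/l^2)$ iterations the error is
$O(d/(lK)+\sqrt{V_r/K})$, where
$V_r=\sum_i\sigma_i^2+\frac1l(\sum_{i\le r}\sigma_i)^2+\frac dl\sum_{i>r}\sigma_i^2$.
We also prove a lower bound for all methods that use $l+1$ evaluations per sample.
For every spectrum, every $l$ and every $K\ge d$, the two bounds agree up to a
factor polylogarithmic in $d$ in the number of iterations.
\end{abstract}

\section{Introduction}
In stochastic zeroth order optimization, each sampled loss can only be evaluated
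at a few points. A common approach builds a gradient estimate from finite
differences along $l\le d$ random directions. Rando, Molinari, Villa and Rosasco
\cite{sszd} study this approach with orthogonal directions. For smooth convex
losses, their main theorem gives almost sure convergence of the iterates and a
bound for the averaged iterate. With step-sizes $\alpha_j$, the noise term of
that bound is of order
\begin{equation}\label{eq:old}
\frac dl\,G\,\frac{\sum_j\alpha_j^2}{\sum_j\alpha_j},
\end{equation}
where $G$ is at least the total variance $\sigma^2$ of the stochastic gradient at
a minimizer. The best tuning of such a bound gives an error of order
$\sigma\sqrt{d/(lK)}$ after $K$ iterations. This rate is known, and it is optimal
when only the total size of the noise is taken into account \cite{duchi}.

That worst case has noise of equal size in all directions. We show that the rate
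can be improved by a polynomial factor in $d$ when the noise spectrum decays,
without any information on the eigenvectors. Our algorithm adapts the direction
matrices during the run, which is a question left open in \cite{sszd}. Once the
$r$ leading components of the noise have been learned, the factor $d/l$ in
\eqref{eq:old} multiplies only the remaining ones (Theorem~\ref{thm:main}). For
$K\ge d$ the algorithm reaches $r\approx l\sqrt{K/d}$ up to logarithms, and no
method can do essentially better, whatever the spectrum (Theorem~\ref{thm:lower}).
S-SZD itself cannot benefit from spectral decay (Proposition~\ref{prop:iso}).

Section~\ref{sec:setting} presents the problem, the algorithm and earlier work.
Section~\ref{sec:main} states and discusses the results, and
Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:setting}
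Let $d\ge2$ and $1\le l\le d$. The goal is to minimize $f(x)=\E[F(x,Z)]$ over
$\R^d$, evaluating each independent sample $F(\cdot,Z_k)$ at $l+1$ points. We
write $f^*=\min f$, and $c,C$ for positive numerical constants that may change
from line to line. Unmarked norms are Euclidean or operator norms.

\begin{assumption}[Smoothness, convexity and noise]\label{ass:prob}
For every $z$, the function $F(\cdot,z)$ is convex with $\lambda$-Lipschitz
gradient. The function $f$ is finite and has a minimizer $\bar x$. The vector
$\xi:=\nabla F(\bar x,Z)$ is square integrable.
\end{assumption}

This is implied by the assumptions of \cite[Theorem 1]{sszd}, whose ABG condition
gives $\E\|\xi\|^2\le G$. By Lemma~\ref{lem:basic}(a), $\xi$ does not depend on
the choice of $\bar x$. Set $\Sigma=\E[\xi\xi\T]$. Fix
$\sigma_1\ge\dots\ge\sigma_d\ge0$, with $\sigma_1>0$, such that the $i$-th
largest eigenvalue of $\Sigma$ is at most $\sigma_i^2$. Put $\sigma_i=0$ for
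$i>d$, and define for integers $r\ge0$
\[
\sigma^2=\sum_i\sigma_i^2,\qquad s_r=\sum_{i\le r}\sigma_i,\qquad
V_r=\sigma^2+\frac{s_r^2}{l}+\frac dl\sum_{i>r}\sigma_i^2 .
\]
Let $\kappa\ge1$ be such that
\begin{equation}\label{eq:kappa}
\E[\xi\xi\T\mathbf 1_{Z\in A}]\succeq\tfrac12\Sigma
\qquad\text{whenever }\PP(Z\in A)\ge1-1/\kappa .
\end{equation}
A finite $\kappa$ always exists, because $\xi\T\Sigma^+\xi$ is integrable. If
$\E\langle u,\xi\rangle^4\le\kappa_4(\E\langle u,\xi\rangle^2)^2$ for all $u$,
Cauchy--Schwarz shows that $\kappa=4\kappa_4$ works. For Gaussian noise we can
take $\kappa=12$.

The algorithm has two new parameters. The number $m\in(0,d/32]$ controls how many
components are learned, and $\tau>0$ is a clipping level. Set $\mu=1/(dm)$ and
\[
\varphi(a)=\Big(\frac1{ma}+\frac1{\sqrt a}\Big)^{-1},\qquad
\psi(a)=\begin{cases}a/(1+a)&\text{if }l\ge2,\\
\log(1+\min\{a,d^2\})&\text{if }l=1.\end{cases}
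\]
Let $\Psi=\sup\psi$, so that $\Psi=1$ if $l\ge2$ and $\Psi=\log(1+d^2)$ if $l=1$.
Define $\Gamma(0)=0$ and
\[
\Gamma(u)=\frac1l\,\psi\Big(\frac{l\|u\|^2}{d\tau}\Big)
\Big(d\,\frac{uu\T}{\|u\|^2}-I\Big),\qquad
n=\Big\lceil256\,\Psi^2\log(2d^2)\,\frac{dm}l\Big(1+\frac ml\Big)\Big\rceil .
\]
Epoch $q$ consists of the iterations $I_q=\{qn,\dots,qn+n-1\}$. The matrices
$P_k\in\R^{d\times l}$ are the spherical directions of \cite{sszd}: their columns
$p_k^{(i)}$ form a uniformly random orthonormal frame, multiplied by
$\sqrt{d/l}$. All $P_k$ and $Z_k$ are independent. Scalar functions act on
symmetric matrices through their eigenvalues.

\begin{algorithm}[ht]
\caption{Zeroth order descent with learned structured directions}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, positive sequences $(\alpha_k)$ and $(h_k)$, parameters $m,\tau$
\State $H_0=\mu I$
\For{$q=0,1,\dots$}
\State $M_q=\varphi(H_q)$
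\For{$k\in I_q$}
\State $\displaystyle\tilde u_k=\sum_{i=1}^l
\frac{F(x_k+h_kM_q^{-1/2}p_k^{(i)},Z_k)-F(x_k,Z_k)}{h_k}\,p_k^{(i)}$
\State $x_{k+1}=x_k-\alpha_kM_q^{1/2}\tilde u_k$
\EndFor
\State $H'=M_q^{1/2}\big(\frac1n\sum_{k\in I_q}\Gamma(\tilde u_k)
+\frac1{4m}I\big)M_q^{1/2}+\mu I$
\State $H_{q+1}=H'$ if $H'\succeq\mu I$ and $\tr\varphi(H')\le16$;
otherwise $H_{q+1}=\mu I$
\EndFor
\end{algorithmic}
\end{algorithm}

The probing directions $M_q^{-1/2}p_k^{(i)}$ are orthogonal in the metric $M_q$.
When $M_q$ is a multiple of $I$, as in the first epoch, the iteration is S-SZD
with a rescaled $h_k$. For every $M_q$ the gradient estimate is unbiased up to
the discretization error, so the metric acts on its variance. The matrix $H_q$ is
a regularized estimate of the second moment of the stochastic gradients.

\begin{assumption}[Step-size and discretization]\label{ass:step}
With $c_0=1/14000$, we have $\alpha_k\le c_0l/(d\lambda)$ and
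$\lambda d^4h_k\le\sqrt\tau$ for all $k$. Moreover, $\alpha_j^2\le2\alpha_i^2$
whenever $i\in I_q$ and $j\in I_{q+1}$.
\end{assumption}
The last condition holds for nonincreasing step-sizes and also allows a warm-up.

\subsection{Related work}
\textbf{Isotropic finite differences.} Rates of order $\sqrt{d/K}$ for one
direction were proved in \cite{gl,duchi}, and $\sqrt{d/(lK)}$ for $l$ directions
in \cite{duchi}. The recent accelerated and adaptive method of \cite{dorn} has a
noise term of order $\sqrt{d/K}$ as well. Bounds that involve the noise only at a
minimizer are standard for first order methods \cite{handbook}.

\noindent\textbf{Anisotropic directions.} The closest result we know is that of
Sholokhov and Rogozin \cite{poem}. They also probe along a linear image of a
random direction and step along the inverse image. Their matrix is a fixed input,
and the gradients of $f$ must lie in its range. Sampling probabilities for the
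coordinates of a fixed basis are learned in \cite{namkoong,borsos}. The squared
sum of standard deviations is the classical variance of optimal importance
sampling, and its matrix version appears in AdaGrad \cite{adagrad}. Evolution
strategies also adapt their sampling covariance \cite{cma,asebo}. We know of no
earlier finite-time characterization by the spectrum when the basis is unknown.

\noindent\textbf{Covariance estimation and lower bounds.} Our update of $H_q$
combines three known ideas: debiasing random projections \cite{azizyan},
recursive preconditioning \cite{kamath}, and Tyler-type normalization
\cite{tyler}. For one measurement per sample, a lower bound of order $dr^2$ for
recovering a hidden $r$-dimensional subspace is proved in \cite{bpca}, using
ideas from \cite{chlls}. An optimizer need not recover the subspace, so we argue
differently. We follow the Fisher information of the posterior, as is done in
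\cite{loglog} for another problem, and control it by a matrix form of Hardy's
inequality. The vector field used there comes from matrix shrinkage \cite{em}.
Our use of Assouad's method with adaptive measurements follows \cite{acd,duchi}.

\section{Main Results}\label{sec:main}
\subsection{Convergence and rates}
Write $\hat x_k=\sum_{j<k}\alpha_jx_j/\sum_{j<k}\alpha_j$ and
$R_k=\operatorname{dist}(x_0,\argmin f)+\frac{4\lambda d^{5/2}}l\sum_{j<k}\alpha_jh_j$.

\begin{theorem}[Convergence and spectral rates]\label{thm:main}
Let Assumptions~\ref{ass:prob} and \ref{ass:step} hold.

(i) If $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and
$\sum\alpha_kh_k<\infty$, then almost surely $x_k$ converges to a point of
$\argmin f$, and $f(x_k)\to f^*$.

(ii) Let $r\ge0$ be any integer with $768\kappa r\le m$ and
$768\kappa s_r^2\le\tau$. Then, for all $k\ge1$,
\[
\E[f(\hat x_k)-f^*]\le\frac C{\sum_{j<k}\alpha_j}
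\Big[R_k^2+\frac dl\sigma^2\sum_{j<\min\{k,n\}}\alpha_j^2
+V\sum_{j<k}\alpha_j^2\Big],
\]
where $V=\min\big\{\frac dl\sigma^2,\
\sigma^2+\frac\tau l+\frac dl\sum_{i>r}\sigma_i^2\big\}$.
\end{theorem}

The choice $r=0$ is always allowed, so for all $m$ and $\tau$ the noise term is
at most a constant times \eqref{eq:old}. Tuning the parameters gives an explicit
rate.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:prob} hold, let $\operatorname{dist}(x_0,\argmin f)\le D$
with $D>0$, and let $r\ge1$. Set $m=\min\{768\kappa r,d/32\}$,
$\tau=768\kappa s_r^2$ and
\[
\alpha_k=\alpha\min\{1,\sqrt{2^q/d}\}\ \text{ for }k\in I_q,\qquad
\alpha=\min\Big\{\frac{c_0l}{d\lambda},\frac D{\sqrt{\kappa V_rK}}\Big\}.
\]
Take $h_k$ so small that $\lambda d^4h_k\le\sqrt\tau$ and $R_K\le2D$. There is a
numerical constant $C_1$ such that, if
\begin{equation}\label{eq:burn}
K\ge C_1\kappa^2\Psi^2(\log d)^2\,\frac{dr}l\Big(1+\frac rl\Big),
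\end{equation}
then
\[
\E[f(\hat x_K)-f^*]\le C\Big(\frac{d\lambda D^2}{lK}
+D\sqrt{\frac{\kappa V_r}K}\Big).
\]
\end{corollary}
Both results are proved in Appendix~\ref{app:upper}.

\paragraph{Discussion} The tuning uses the noise only through the three numbers
$s_r$, $V_r$ and $\kappa$. Continuing after time $K$ with $\alpha_k=\alpha K/k$
and small summable $h_k$, the same run also converges almost surely. Suppose that
$\kappa=O(1)$ and $\Sigma$ has rank $r$. Then $V_r\le(1+r/l)\sigma^2$, so the
rank replaces the dimension in the noise term, after a number of iterations that
is nearly linear in $d$. Nothing is assumed about the rank of the Hessians or
about the directions of the gradients away from $\argmin f$.

\subsection{Lower bounds}
Fix $\lambda,D>0$ and $\sigma_1\ge\dots\ge\sigma_d>0$. Let $\mathcal C$ be the
class of problems that satisfy Assumption~\ref{ass:prob}, these eigenvalue
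bounds, \eqref{eq:kappa} with $\kappa=12$, and
$\operatorname{dist}(x_0,\argmin f)\le D$. A $K$-round method chooses $l+1$
points in each round, depending on the past and on its own randomness. It then
observes a fresh $F(\cdot,Z_k)$ at these points. After $K$ rounds it returns a
point $\hat x$. Let $\mathcal E_K$ be the infimum over such methods of
$\sup_{\mathcal C}\E[f(\hat x)-f^*]$.

\begin{theorem}[Lower bound for every spectrum]\label{thm:lower}
For every $K\ge1$, with $r_K=\lceil10\,l\sqrt{1+K/d}\,\rceil$,
\[
\mathcal E_K\ge c\min\Big\{\lambda D^2,\
\frac{d\lambda D^2}{lK}+D\sqrt{\frac{V_{r_K}}K}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
For every $K\ge1$, an error of at most $C\mathcal E_K$ on all of $\mathcal C$ is
attained either by $x_0$ or by Algorithm~\ref{alg} with
$O((K+d)\Psi^2\log^2d)$ iterations.
\end{corollary}

The next statement shows that a finer analysis of S-SZD could not give these
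rates.

\begin{proposition}\label{prop:iso}
Run $K$ steps of S-SZD with any deterministic $\alpha_k$ and $h_k$. Assume that
the $P_k$ are independent, with $\E P_kP_k\T=I$ and $P_k\T P_k=\frac dlI$, and
that $P_k$ has the same law as $-P_k$. Then, on some problem in $\mathcal C$,
every deterministic weighted average of the iterates has expected error at least
$\frac14\min\{\lambda D^2,D\sigma\sqrt{d/(lK)}\}$.
\end{proposition}
The proofs are in Appendix~\ref{app:lower}.

\paragraph{Discussion} For $K\ge d$, the loss in the number of iterations is
$O(\log^2d)$ if $l\ge2$ and $O(\log^4d)$ if $l=1$. Cauchy--Schwarz gives
$V_d\le2V_r$ for every $r$. Hence the bounds agree up to constants, with no
logarithm, once \eqref{eq:burn} holds for some $r$ with $V_r=O(V_d)$.

\subsection{Expanded discussion}
Table~\ref{tab} compares the rates. In the two examples below, $\lambda=D=1$.

Suppose that $\sigma_i=i^{-a}$ for a fixed $a>1$. Then
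$V_r\asymp1+\frac dlr^{1-2a}$. For $K\ge d$, up to logarithms,
\[
\mathcal E_K\asymp\frac d{lK}+\frac1{\sqrt K}
+\frac1{l^{a}}\Big(\frac dK\Big)^{(2a+1)/4}.
\]
The leading term is that of stochastic gradient descent, even for $l=1$, while
S-SZD pays $\sqrt{d/(lK)}$. The last term is the price of the unknown basis.

An intermediate number of directions can also be polynomially better than both
extremes. Let $d$ be a large square, with $\sigma_i^2=d^{-1/2}$ for
$i\le\sqrt d$ and $\sigma_i^2=d^{-3}$ otherwise. Consider the accuracy
$d^{-1/2}$. Corollary~\ref{cor:rate} with $l=r=\sqrt d$ reaches it with
$O(d^{3/2}\log^2d)$ function evaluations. By Theorem~\ref{thm:lower}, every
method with $l=1$ or $l=d$ needs $\Omega(d^2)$ evaluations. By
Proposition~\ref{prop:iso}, so does S-SZD for every $l$.

\begin{table}[ht]\centering
\caption{Noise terms after $K$ samples, with $D=1$. In the first three rows the
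noise level is normalized to one. In the last two, $\kappa=12$ and $K\ge d$.}
\label{tab}
\begin{tabular}{ll}\toprule
Result&Noise term\\\midrule
S-SZD \cite{sszd}&$\sqrt{d/l}\,K^{-c}$ at best, for $c<1/2$\\
Duchi et al.\ \cite{duchi}&$\sqrt{d/(lK)}$\\
Dorn et al.\ \cite{dorn}, $l=1$&$\tilde O(\sqrt{d/K})$\\
Corollary~\ref{cor:rate}&$\sqrt{V_r/K}$ with $r=\tilde\Theta(l\sqrt{K/d})$\\
Lower bound, Theorem~\ref{thm:lower}&$\sqrt{V_r/K}$ with $r=\Theta(l\sqrt{K/d})$\\
\bottomrule\end{tabular}\end{table}

\section{Conclusion}\label{sec:concl}
Learning the metric of the directions preserves the convergence of S-SZD and
replaces the variance $(d/l)\sigma^2$ by $V_r$. For $K\ge d$ this is optimal for
each spectrum, up to logarithms in the number of iterations. It remains open to
remove these logarithms and to treat horizons shorter than $d$ when $l$ is large.

\appendix
\section{Preliminary results}
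\textbf{Notation.} $\E_k$ is the expectation given $(P_j,Z_j)_{j<k}$. For
$k\in I_q$ we set
\[
g_k=\nabla F(x_k,Z_k),\quad w_k=M_q^{-1/2}g_k,\quad u_k=P_kP_k\T w_k,\quad
\hat g_k=M_q^{1/2}u_k,\quad\Delta_k=f(x_k)-f^*.
\]
By \cite[Lemma 1]{sszd}, $\E\nabla F(x,Z)=\nabla f(x)$, so
$\E_k\hat g_k=\nabla f(x_k)$. The function $\varphi$ is increasing, with
$\varphi(a)\le ma$ and $1/\varphi(\mu)=d+\sqrt{dm}\in[d,2d]$. Therefore the
algorithm always satisfies
\begin{equation}\label{eq:inv}
\tfrac1{2d}I\preceq M_q\preceq mH_q,\qquad\tr M_q\le16 .
\end{equation}

\begin{lemma}[Basic estimates]\label{lem:basic}
Under Assumptions~\ref{ass:prob} and \ref{ass:step}:

(a) $\E\|\nabla F(x,Z)-\xi\|^2\le2\lambda(f(x)-f^*)$ for all $x$;

(b) $\|\tilde u_k-u_k\|\le\lambda d^{5/2}h_k/l$;

(c) $\|\Gamma(\tilde u_k)-\Gamma(u_k)\|\le1/(16m)$.
\end{lemma}
\begin{proof}
(a) Convexity and smoothness give
$\|\nabla F(x,Z)-\xi\|^2\le2\lambda(F(x,Z)-F(\bar x,Z)-\langle\xi,x-\bar x\rangle)$.
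Take expectations and use $\E\xi=0$.

(b) By \eqref{eq:inv}, $\|M_q^{-1/2}p_k^{(i)}\|^2\le2d^2/l$. So each difference
quotient is within $\lambda h_kd^2/l$ of $\langle w_k,p_k^{(i)}\rangle$. The $l$
columns of $P_k$ are orthogonal with squared norm $d/l$, which gives the claim.

(c) The function $\chi(y)=\psi(ly^2/(d\tau))$ vanishes at $0$ and is Lipschitz
with constant $\sqrt{l/(d\tau)}$. Write $u=\|u\|v$ and $u'=\|u'\|v'$ with unit
vectors $v,v'$. Then
\[
l(\Gamma(u)-\Gamma(u'))=d\chi(\|u\|)(vv\T-v'{v'}\T)
+(\chi(\|u\|)-\chi(\|u'\|))(dv'{v'}\T-I).
\]
The norm of $vv\T-v'{v'}\T$ is the sine of the angle between $v$ and $v'$, so its
product with $\|u\|$ is at most $\|u-u'\|$. Hence $\Gamma$ is Lipschitz with
constant $2\sqrt{d/(l\tau)}$. By (b), the error is at most
$2\lambda d^3h_k/\sqrt\tau\le2/d\le1/(16m)$.
\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
There is a function $\gamma:(0,\infty)\to[0,2]$, with
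$\gamma(t)\ge\frac t{6(1+t)}$ for $t\le d$, such that the following holds. Let
$w\ne0$ be fixed, and put $\hat w=w/\|w\|$, $t=\|w\|^2/\tau$ and $u=P_kP_k\T w$.
Then
\begin{gather*}
\E[uu\T]\preceq3ww\T+\frac{\|w\|^2}lI,\qquad
\E\,\Gamma(u)=\gamma(t)\Big(\hat w\hat w\T-\frac Id\Big),\\
\E[\Gamma(u)^2]\preceq\frac{2d}l\gamma(t)\hat w\hat w\T+\frac{d\Psi^2}{l^2}I .
\end{gather*}
\end{lemma}
\begin{proof}
Let $b=\|P_k\T\hat w\|^2$ and $v=u/\|u\|$. The variable $lb/d$ has law
$\mathrm{Beta}(\frac l2,\frac{d-l}2)$, and $b=1$ if $l=d$. Thus $\E b=1$ and
$1\le\E b^2=\frac{d(l+2)}{l(d+2)}\le3$. Also $\|u\|^2=\frac dlb\|w\|^2$, so the
argument of $\psi$ in $\Gamma(u)$ is $tb$. Invariance under the orthogonal maps
fixing $w$ gives
\begin{equation}\label{eq:vv}
\E[vv\T\mid b]=\frac{lb}d\hat w\hat w\T+\frac{1-lb/d}{d-1}(I-\hat w\hat w\T).
\end{equation}
Multiplying by $\|u\|^2$ and using $\frac{d/l-1}{d-1}\le\frac1l$ proves the first
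claim. The second follows from \eqref{eq:vv} with
\[
\gamma(t)=\tfrac d{d-1}\,\E\big[\psi(tb)(b-1/l)\big].
\]
For the third we will use $\Gamma(u)^2=l^{-2}\psi(tb)^2((d^2-2d)vv\T+I)$.

\emph{Case $l\ge2$.} Since $\psi$ is increasing, $\E\psi(tb)\le\E[b\psi(tb)]$.
Hence $\frac12\E[b\psi(tb)]\le\gamma(t)\le2$. Jensen's inequality for the law of
$b$ reweighted by $b$ gives $\E\psi(tb)\ge t/(1+3t)$, which proves the lower
bound on $\gamma$. Finally, \eqref{eq:vv} and $\psi\le1$ give
$\E[\Gamma(u)^2]\preceq\frac dl\E[b\psi(tb)]\hat w\hat w\T+\frac d{l^2}I$.

\emph{Case $l=1$.} Here $\E[vv\T]=I/d$, so $\E[\Gamma(u)^2]\preceq d\Psi^2I$. The
density of $b$ is proportional to $b^{-1/2}(1-b/d)^{(d-3)/2}$ on $(0,d)$.
Integration by parts gives
\[
\gamma(t)=\tfrac{2d}{d-1}\,\E\big[tb\,\psi'(tb)(1-b/d)\big].
\]
This lies in $[0,2]$ because $0\le a\psi'(a)\le1$. If $t\le d$, then
$\psi'(tb)=1/(1+tb)$. The weight $b(1-b/d)$ has mean $\frac{d-1}{d+2}$, and under
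the reweighted law $b$ has mean $\frac{3d}{d+4}\le3$. Jensen's inequality gives
$\gamma(t)\ge\frac{2d}{d+2}\cdot\frac t{1+3t}\ge\frac t{1+3t}$.
\end{proof}

Put $t_k=\|w_k\|^2/\tau$. Lemmas~\ref{lem:basic}(a) and \ref{lem:mom}, together
with \eqref{eq:inv}, imply
\begin{equation}\label{eq:second}
\E_k\|\hat g_k\|^2\le6\sigma^2+12\lambda\Delta_k+\frac{16\tau}l\E_kt_k
\le\frac dl(70\sigma^2+140\lambda\Delta_k).
\end{equation}
Since $\Delta_k\le\frac\lambda2\|x_k-\bar x\|^2$, induction shows that all
iterates are square integrable.

\begin{lemma}[Tropp \cite{tropp}]\label{lem:tropp}
Let $Y_k$ be finitely many adapted symmetric $d\times d$ matrices with
$\|Y_k\|\le1$, and let $\E_k$ condition on the past before $Y_k$. With
probability at least $1-de^{-y}$,
\[
\sum_k(Y_k-\E_kY_k)\preceq\sum_k\E_k[Y_k^2]+yI .
\]
\end{lemma}
\begin{proof}
For predictable $A$, Lieb's concavity theorem gives
$\E_k\tr e^{A+Y_k}\le\tr\exp(A+\log\E_ke^{Y_k})$. From $e^Y\preceq I+Y+Y^2$ we
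get $\log\E_ke^{Y_k}\preceq\E_k[Y_k+Y_k^2]$. Hence
$\tr\exp\sum_{j<k}(Y_j-\E_j[Y_j+Y_j^2])$ is a supermartingale starting at $d$.
Markov's inequality concludes.
\end{proof}

\section{Convergence and rates}\label{app:upper}
Assumptions~\ref{ass:prob} and \ref{ass:step} are in force. For $k\in I_q$ define
\[
A_k=\E_k[\gamma(t_k)\hat w_k\hat w_k\T],\qquad
T_k=M_q^{1/2}A_kM_q^{1/2}=\E_k\Big[\frac{\gamma(t_k)}{t_k}\,\frac{g_kg_k\T}\tau\Big],
\]
where the integrands are zero if $g_k=0$. Note that $\tr A_k\le2$.

\begin{proposition}[One epoch]\label{prop:epoch}
With probability at least $1-1/d$,
$H_{q+1}\succeq\frac1n\sum_{k\in I_q}(\frac12T_k+\mu I)$.
\end{proposition}
\begin{proof}
Let $\bar A$ and $\bar T$ be the averages of $A_k$ and $T_k$ over $I_q$. Put
$1/\theta=16\Psi^2\frac dl(1+\frac ml)$. Since $\|\Gamma\|\le\Psi d/l$,
Lemma~\ref{lem:tropp} applies to $\pm\theta\Gamma(u_k)$ with $y=\log(2d^2)$. By
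Lemma~\ref{lem:mom}, with probability at least $1-1/d$ and for both signs,
\[
\pm\Big(\frac1n\sum_{k\in I_q}\Gamma(u_k)-\bar A+\frac{\tr\bar A}dI\Big)
\preceq\frac12\bar A+\Big(\frac{\theta d\Psi^2}{l^2}+\frac{\log(2d^2)}{n\theta}\Big)I .
\]
Each of $\tr\bar A/d$, $\theta d\Psi^2/l^2$ and $\log(2d^2)/(n\theta)$ is at most
$1/(16m)$. So is the error in Lemma~\ref{lem:basic}(c). Using $M_q\preceq mH_q$,
we obtain
\[
\tfrac12\bar T+\mu I\preceq H'\preceq\tfrac32\bar T+\tfrac12H_q+\mu I .
\]
It remains to check that $H'$ passes the trace test. The function $\varphi$ is
concave, being half the harmonic mean of two positive concave functions. It
satisfies $\varphi(a)/2\le a\varphi'(a)\le\varphi(a)$ and $\varphi(a)^2\le a$.
Hence $\varphi'\le\min\{m,1/\varphi\}$. The map $H\mapsto\tr\varphi(H)$ is
concave, so
\begin{align*}
\tr\varphi(H')&\le\tr M_q
+\tr\big[\varphi'(H_q)(\tfrac32\bar T-\tfrac12H_q+\mu I)\big]\\
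&\le\tfrac34\tr M_q+\tfrac32\tr\bar A+\mu dm\le12+3+1=16.\qedhere
\end{align*}
\end{proof}

Fix $r$ as in Theorem~\ref{thm:main}(ii), and let $\Pi$ be the projector onto $r$
leading eigenvectors of $\Sigma$. Define
\[
S=\frac{\Pi\Sigma\Pi}\tau,\qquad
\Phi(H)=\tr(S\varphi(H)^{-1})=\frac{\tr(SH^{-1})}m+\tr(SH^{-1/2}),\qquad
z_k=\frac d\tau\,\E_k\|g_k-\Pi\xi_k\|^2,
\]
where $\xi_k=\nabla F(\bar x,Z_k)$. The functions $a^{-1}$ and $a^{-1/2}$ are
operator convex and operator decreasing \cite[Chapter V]{bhatia}, so $\Phi$ is
convex and decreasing. Put $\bar s=\tr S^{1/2}$. Then
$r/m+\bar s^2\le1/(384\kappa)$, and
\begin{equation}\label{eq:crude}
\Phi(H)\le2d\tr S\le2d\bar s^2\qquad\text{for all }H\succeq\mu I .
\end{equation}
By \eqref{eq:inv} and Lemma~\ref{lem:basic}(a), for $k\in I_q$,
\begin{equation}\label{eq:tz}
\E_kt_k\le2\Phi(H_q)+4z_k,\qquad
z_k\le\frac d\tau\Big(2\sum_{i>r}\sigma_i^2+4\lambda\Delta_k\Big).
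\end{equation}

\begin{lemma}[Contraction]\label{lem:contr}
For $k\in I_q$ we have $\Phi(\frac12T_k+\mu I)\le\frac14\Phi(H_q)+2+9z_k$.
\end{lemma}
\begin{proof}
Put $J=\frac12T_k+\mu I$, $L=\kappa(2\Phi(H_q)+4z_k)$ and $a=48(1+L)$. It
suffices to prove
\begin{equation}\label{eq:goal}
\Phi(J)\le a(r/m+\bar s^2)+1+8z_k,
\end{equation}
because $a(r/m+\bar s^2)\le\frac{1+L}{8\kappa}\le\frac18+\frac14\Phi(H_q)+\frac12z_k$.
If $L>d$, then \eqref{eq:goal} follows from \eqref{eq:crude}. So assume $L\le d$.

Given the past, $\mathcal G=\{t_k\le L\}$ is an event in $Z_k$. By \eqref{eq:tz}
and Markov's inequality, it has probability at least $1-1/\kappa$. Let
$N=\tau^{-1}\E_k[(g_k-\Pi\xi_k)(g_k-\Pi\xi_k)\T]$, so that $\tr N=z_k/d$. By
\eqref{eq:kappa} and the lower bound on $\gamma$,
\begin{equation}\label{eq:dom}
S\preceq\tfrac2\tau\E_k[\Pi\xi_k\xi_k\T\Pi\,\mathbf 1_{\mathcal G}]
\preceq\tfrac4\tau\E_k[g_kg_k\T\mathbf 1_{\mathcal G}]+4N\preceq aJ+4N .
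\end{equation}
Conjugate \eqref{eq:dom} by $J^{-1/2}$ and take the trace over the range of
$J^{-1/2}SJ^{-1/2}$, which has dimension at most $r$. This gives
\[
\tfrac1m\tr(SJ^{-1})\le\frac{ar}m+\frac{4\tr N}{m\mu}=\frac{ar}m+4z_k .
\]
Next, recall that $XX\T\preceq YY\T$ implies $X=YU$ for some $U$ with
$\|U\|\le1$, namely $U=Y^+X$. So \eqref{eq:dom} gives
$S^{1/2}=\sqrt a\,J^{1/2}U_1+2N^{1/2}U_2$ with $\|U_1\|,\|U_2\|\le1$. Substitute
this for the last factor in $p:=\tr(S^{1/2}J^{-1/2}S^{1/2})$. Cauchy--Schwarz
yields
\[
p\le\sqrt a\,\bar s+2\sqrt{p\,\tr(NJ^{-1/2})}
\le\sqrt a\,\bar s+\tfrac p2+2z_k,
\]
where we used $\tr(NJ^{-1/2})\le\sqrt{dm}\,\tr N\le z_k$. Hence
$p\le1+a\bar s^2+4z_k$. Adding the two bounds proves \eqref{eq:goal}.
\end{proof}

\begin{proposition}[Cumulative second moment]\label{prop:cum}
For every $k\ge1$,
\[
\sum_{j<k}\alpha_j^2\E\|\hat g_j\|^2\le
128\frac dl\sigma^2\sum_{j<\min\{k,n\}}\alpha_j^2
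+\sum_{j<k}\alpha_j^2\Big(CV+4876\frac{d\lambda}l\E\Delta_j\Big).
\]
\end{proposition}
\begin{proof}
If $V=\frac dl\sigma^2$, this follows from \eqref{eq:second}. Otherwise let
$\phi_q=\E\Phi(H_q)$. On the event of Proposition~\ref{prop:epoch}, use the
monotonicity and convexity of $\Phi$ and Lemma~\ref{lem:contr}. By
\eqref{eq:crude}, the complementary event contributes at most $2\bar s^2\le1$.
Thus
\[
\phi_{q+1}\le\frac1n\sum_{i\in I_q}\Big(\frac14\phi_q+3+9\E z_i\Big).
\]
Let $\beta_q=\sum_{j\in I_q,\,j<k}\alpha_j^2$. If $\beta_{q+1}>0$, then all of
$I_q$ precedes $k$, and Assumption~\ref{ass:step} gives
$\beta_{q+1}\le2n\alpha_i^2$ for each $i\in I_q$. In that case
\[
\beta_{q+1}\phi_{q+1}\le\tfrac12\beta_q\phi_q+\sum_{i\in I_q}\alpha_i^2(6+18\E z_i).
\]
Summing over $q$ gives
\[
\sum_q\beta_q\phi_q\le2\beta_0\phi_0+\sum_{j<k}\alpha_j^2(12+36\E z_j),
\]
and $\phi_0\le2d\sigma^2/\tau$ by \eqref{eq:crude}. Combine this with
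\eqref{eq:tz} and the first inequality in \eqref{eq:second}. The coefficient of
$\frac{d\lambda}l\E\Delta_j$ is at most $12+16\cdot76\cdot4=4876$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\delta_j=4\lambda d^{5/2}\alpha_jh_j/l$. By Lemma~\ref{lem:basic}(b) and
$\|M_q\|\le16$, the point $x_{j+1}$ is within $\delta_j$ of
$x_j-\alpha_j\hat g_j$. For any $R>0$ we have
$(y+\delta)^2\le(1+\delta/R)(y^2+R\delta)$. By unbiasedness and convexity, for
every minimizer $\bar x$,
\begin{equation}\label{eq:fejer}
\E_j\|x_{j+1}-\bar x\|^2\le\Big(1+\frac{\delta_j}R\Big)
\Big(\|x_j-\bar x\|^2-2\alpha_j\Delta_j+\alpha_j^2\E_j\|\hat g_j\|^2+R\delta_j\Big).
\end{equation}

(i) Take $R=1$. By \eqref{eq:second}, the last bracket is at most
$\|x_j-\bar x\|^2-\alpha_j\Delta_j+70\frac dl\sigma^2\alpha_j^2+\delta_j$. The
sequences $\delta_j$ and $\alpha_j^2$ are summable. By the Robbins--Siegmund
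theorem \cite{rs}, almost surely $\|x_j-\bar x\|$ converges and
$\sum\alpha_j\Delta_j<\infty$. This holds simultaneously for all $\bar x$ in a
countable dense subset of $\argmin f$, and hence for all minimizers. Since
$\sum\alpha_j=\infty$, we have $\liminf\Delta_j=0$. The bounded sequence $(x_j)$
therefore has a cluster point $x^*\in\argmin f$. As $\|x_j-x^*\|$ converges, its
limit is zero.

(ii) Take $R=R_k$ and the minimizer closest to $x_0$. For $j\le k$ the products
$\prod_{i<j}(1+\delta_i/R)$ lie in $[1,e]$. Divide \eqref{eq:fejer} by
$\prod_{i\le j}(1+\delta_i/R)$, take expectations and sum over $j<k$. This gives
\[
\frac2e\sum_{j<k}\alpha_j\E\Delta_j\le R_k^2+\sum_{j<k}\alpha_j^2\E\|\hat g_j\|^2 .
\]
Apply Proposition~\ref{prop:cum}. Since $4876c_0\le1/e$, the terms in
$\E\Delta_j$ can be moved to the left. Convexity of $f$ concludes.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
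Assumption~\ref{ass:step} holds. Apply Theorem~\ref{thm:main}(ii) with
$r'=\lfloor m/(768\kappa)\rfloor\le r$. If $r'<r$, then $m=d/32$ and
\[
d\sum_{r'<i\le r}\sigma_i^2\le d\,\sigma_{r'+1}s_r\le\frac{d\,s_r^2}{r'+1}\le32\tau .
\]
In all cases, therefore, $V\le C\kappa V_r$. For $C_1$ large, \eqref{eq:burn}
implies $K\ge2n\lceil\log_2d\rceil$, so $\sum_{j<K}\alpha_j\ge\alpha K/2$. Also
$\frac dl\sigma^2\sum_{j<n}\alpha_j^2\le K\alpha^2\sigma^2$. The error is thus at
most $C(D^2/(\alpha K)+\alpha\kappa V_r)$. Substituting $\alpha$ gives the
result.\qed

\section{Lower bounds}\label{app:lower}
We translate so that $x_0=0$. For Theorem~\ref{thm:lower} we bound the average
error under a prior, so we may condition on the randomness of the method and
assume that it is deterministic.

\begin{lemma}[Reduction to estimation]\label{lem:red}
Consider a random problem with $f(x)-f^*=\frac\nu2\|x-\bar x\|^2$, where
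$\bar x=D\theta/(20\sqrt d)$ and $\theta\sim\mathcal N(0,I_d)$. Suppose that it
belongs to $\mathcal C$ whenever $\|\theta\|\le20\sqrt d$, outside an event of
probability at most $20^{-4}$. If every estimator based on $K$ rounds satisfies
$\E\|\hat\theta-\theta\|^2\ge d/4$, then $\mathcal E_K\ge\nu D^2/6400$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the event that $\|\theta\|\le20\sqrt d$ and the problem is in
$\mathcal C$. Since $\E\|\theta\|^4\le3d^2$, we have
$\PP(\mathcal A^c)\le4\cdot20^{-4}$. Let $\hat\theta$ be the projection of
$20\sqrt d\,\hat x/D$ onto the ball of radius $20\sqrt d$. On $\mathcal A$ the
projection does not increase the error. Moreover,
\[
\E[\|\hat\theta-\theta\|^2\mathbf 1_{\mathcal A^c}]
\le800d\,\PP(\mathcal A^c)+2d\sqrt{3\PP(\mathcal A^c)}\le d/8 .
\]
Hence $\E[(f(\hat x)-f^*)\mathbf 1_{\mathcal A}]\ge
\frac\nu2\cdot\frac{D^2}{400d}\cdot\frac d8$.
\end{proof}

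The next lemma shows that adaptive measurements cannot avoid noise of large
effective rank and unknown orientation.

\begin{lemma}[Unknown noise directions]\label{lem:fisher}
Let $1\le N\le d$ and $\epsilon,\eta>0$. Let $B=\operatorname{diag}(b_j)$ satisfy
$0\preceq B\preceq I_d$ and $\bar b:=\tr B\ge2(N+1)$. Let $\theta\in\R^d$ and
$W\in\R^{d\times d}$ have independent standard normal entries. Given
$(\theta,W)$, let the $Z_k$ be independent with law
$\mathcal N(\theta,\eta^2(WBW\T+\epsilon I))$. In each of $K$ rounds one observes
$Q_k\T Z_k$, where $Q_k\in\R^{d\times N}$ has orthonormal columns and depends on
the earlier observations. Then every estimator satisfies
\[
\E\|\hat\theta-\theta\|^2\ge\frac12\Big(d-\frac{4NK}{\eta^2\bar b}
-\frac{4N(N+1)K}{\bar b^2}\Big).
\]
\end{lemma}
\begin{proof}
In this proof $\E_k$ conditions on the first $k$ observations. Let $\pi_k$ be the
posterior density of $(\theta,W)$. Write $s_k=\nabla_\theta\log\pi_k\in\R^d$ and
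$G_k=\nabla_W\log\pi_k\in\R^{d\times d}$, and define
\[
J_k=\tfrac12\,\E_k\big[s_ks_k\T+\bar b^{-1}G_kBG_k\T\big],
\qquad\text{so that }J_0=I .
\]
Because $\epsilon>0$, $\pi_k$ is a Gaussian density times a smooth, bounded,
positive function whose log-gradient grows polynomially. This justifies the
integrations by parts below.

\emph{Step 1: risk.} Integration by parts gives
$\E_k[s_k(\theta-\E_k\theta)\T]=-I$. Hence $J_k\succ0$, and the matrix
Cauchy--Schwarz inequality gives
$\operatorname{Cov}_k(\theta)\succeq(\E_k[s_ks_k\T])^{-1}\succeq\frac12J_k^{-1}$.
Since $1/y\ge1-\log y$,
\begin{equation}\label{eq:cr}
\tr\operatorname{Cov}_k(\theta)\ge\tfrac12(d-\log\det J_k).
\end{equation}

\emph{Step 2: information in one round.} Let $Q$ be the next measurement matrix
and $Z$ the next sample. Put $X=Q\T W$, $S=XBX\T+\epsilon I_N$ and
$T=\E_k[S^{-1}]$. The observation is $Q\T Z=Q\T\theta+\eta S^{1/2}\omega$, where
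$\omega\sim\mathcal N(0,I_N)$ is independent of $(\theta,W)$ and of the past.
Differentiating the log-likelihood gives
\[
s_{k+1}-s_k=\eta^{-1}QS^{-1/2}\omega,\qquad
G_{k+1}-G_k=QS^{-1/2}(\omega\omega\T-I)S^{-1/2}XB .
\]
Both increments have mean zero given $(\theta,W)$ and the past. Using
$XB^3X\T\preceq S$ and $\E[(\omega\omega\T-I)^2]=(N+1)I$, we get
\begin{equation}\label{eq:inc}
\E_kJ_{k+1}\preceq J_k+\tfrac12\big(\eta^{-2}+(N+1)/\bar b\big)\,QTQ\T .
\end{equation}
As $T\preceq I/\epsilon$, each $J_k$ is integrable. Together with \eqref{eq:cr},
this shows that $\log\det J_k$ is integrable.

\emph{Step 3: a Hardy inequality.} We claim that
\begin{equation}\label{eq:hardy}
T\preceq(8/\bar b)\,(Q\T J_k^{-1}Q)^{-1}.
\end{equation}
Let $L=J_k^{-1}Q(Q\T J_k^{-1}Q)^{-1}$, so that $Q\T L=I$. Put $A=L\T G_k$ and
$U=S^{-1}X$. Moving $W$ in the direction $Le_ie_j\T$ moves $X$ in the direction
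$e_ie_j\T$. Integration by parts therefore gives $\E_k[ABU\T]=-\E_k\Omega$, where
$\Omega_{ii'}=\sum_jb_j\,\partial U_{i'j}/\partial X_{ij}$. Direct
differentiation gives
\[
\frac{\partial U_{i'j}}{\partial X_{ij}}
=(S^{-1})_{ii'}\big(1-b_j(X\T S^{-1}X)_{jj}\big)-b_jU_{ij}U_{i'j}.
\]
Since $XB^2X\T\preceq S$, it follows that
\[
\Omega=\big(\bar b-\tr(S^{-1}XB^2X\T)\big)S^{-1}-UB^2U\T
\succeq(\bar b-N-1)S^{-1}\succeq\tfrac{\bar b}2S^{-1}.
\]
Also $UBU\T\preceq S^{-1}$ and $\E_k[ABA\T]\preceq2\bar b\,L\T J_kL$. Hence
\[
0\preceq\E_k\big[(A+\tfrac{\bar b}2U)B(A+\tfrac{\bar b}2U)\T\big]
\preceq2\bar b\,L\T J_kL-\tfrac{\bar b^2}4T .
\]
As $L\T J_kL=(Q\T J_k^{-1}Q)^{-1}$, this is \eqref{eq:hardy}.

\emph{Step 4: conclusion.} By \eqref{eq:hardy},
$\tr(J_k^{-1}QTQ\T)\le8N/\bar b$. Concavity of $\log\det$ and \eqref{eq:inc} give
\[
\E_k\log\det J_{k+1}\le\log\det J_k+\frac{4N}{\eta^2\bar b}+\frac{4N(N+1)}{\bar b^2}.
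\]
Sum over the rounds and apply \eqref{eq:cr} with $k=K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $r=r_K$. Since $V_r\le V_d+\frac dl\sum_{i>r}\sigma_i^2$, it suffices to
prove $\mathcal E_K\ge c\min\{\lambda D^2,y\}$ for each of the three values
\[
y=\frac{d\lambda D^2}{lK},\qquad y=D\sqrt{\frac{V_d}K},\qquad
y=D\Big(\frac d{lK}\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]

\paragraph{First term} Take $\bar x$ as in Lemma~\ref{lem:red} and
$F(x,Z)=\lambda Z(\frac12\|x\|^2-\langle\bar x,x\rangle)$, where $Z$ is Bernoulli
with mean $p=\min\{1,d/(4lK)\}$. Then $\xi=0$ and $\nu=p\lambda$. Reveal the
$Z_k$ to the method. A round with $Z_k=1$ gives at most $2l$ linear measurements
of $\theta$, and the other rounds give none. The posterior of $\theta$ remains
standard normal on the orthogonal complement of the measured directions. So
$\E\|\hat\theta-\theta\|^2\ge d-2lKp\ge d/2$, and Lemma~\ref{lem:red} applies.

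\paragraph{Second term} Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, let
$\omega$ be uniform on $\{\pm1\}^d$, and put $v=(\omega_i\delta_i\sigma_i)_i$,
with $\delta_i>0$ chosen below. Write $\rho=\|v\|$. Take
$F(x,Z)=\frac\nu2\|x\|^2-\langle Z,x\rangle$ with $Z\sim\mathcal N(v,\Sigma)$ and
$\nu=\rho/D$. This problem is in $\mathcal C$ if $\rho\le\lambda D$, and
$f(x)-f^*=\|\nu x-v\|^2/(2\nu)$.

Round $k$ reveals a function of $\Pi_k\Sigma^{-1/2}Z_k$, where $\Pi_k$ is a
projector of rank at most $2l$ determined by the past. The numbers
$N_i=\sum_k\|\Pi_ke_i\|^2$ satisfy $N_i\le K$ and $\sum_iN_i\le2lK$. By the chain
rule, flipping $\omega_i$ changes the law of the observations by a
Kullback--Leibler divergence of at most $2\delta_i^2\E[N_i\mid\omega]$. The
two-point testing bound, Pinsker's inequality and Jensen's inequality give
\[
\E\|\nu\hat x-v\|^2\ge\sum_i\frac{\delta_i^2\sigma_i^2}2
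\big(1-\delta_i\sqrt{\E N_i}\big)
\ge\frac{\rho^2}2\Big(1-\Big(\sum_i\frac{\delta_i^4\sigma_i^2}{\rho^2}\E N_i\Big)^{1/2}\Big).
\]
Choose either $\delta_i^2=\epsilon^2/K$ or
$\delta_i^2=\epsilon^2s_d/(2lK\sigma_i)$. In both cases the last square root is
at most $\epsilon$. The corresponding values of $\rho^2$ are
$\epsilon^2\sigma^2/K$ and $\epsilon^2s_d^2/(2lK)$, and the larger one is at
least $\epsilon^2V_d/(3K)$. Use that choice, with the largest $\epsilon\le1/2$
for which $\rho\le\lambda D$. Then $\mathcal E_K\ge\rho^2/(8\nu)=\rho D/8$, as
required.

\paragraph{Third term} We may assume $r<d$. Set
\[
N=\min\{l+1,d\},\qquad b_j=\min\{1,\sigma_j^2/\sigma_r^2\},\qquad
\epsilon=b_d,\qquad\eta^2=\frac{16NK}{d\bar b}.
\]
Then $\bar b\ge r\ge2(N+1)$ and $\bar b^2\ge100l^2K/d\ge16N(N+1)K/d$. With
$\theta,W,Z$ as in Lemma~\ref{lem:fisher}, take
$F(x,Z)=\frac\nu2\|x\|^2-a\langle Z,x\rangle$, where
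\[
a\sqrt d=\min\Big\{\frac{\lambda D}{20},\
\Big(\frac d{1600\,lK}\sum_{i>r}\sigma_i^2\Big)^{1/2}\Big\},\qquad
\nu=\frac{20a\sqrt d}D\le\lambda .
\]
The minimizer is $D\theta/(20\sqrt d)$. The values seen in round $k$ are
determined by $Q_k\T Z_k$, for any $Q_k$ whose range contains the query points.
Lemma~\ref{lem:fisher} gives $\E\|\hat\theta-\theta\|^2\ge d/4$.

It remains to check membership in $\mathcal C$. The noise is Gaussian with
covariance $a^2\eta^2(WBW\T+\epsilon I)$, whose $i$-th eigenvalue is at most
$a^2\eta^2(\|W\|^2+1)b_i$. We have $\PP(\|W\|>2\sqrt d+t)\le e^{-t^2/2}$ by
\cite{ds}. So $\|W\|\le7\sqrt d$ outside an event of probability at most
$e^{-25}\le20^{-4}$. In that case, since
$\sum_{i>r}\sigma_i^2\le\sigma_r^2\bar b$ and $N\le2l$, the $i$-th eigenvalue is
at most $50da^2\eta^2b_i\le\sigma_r^2b_i\le\sigma_i^2$. Lemma~\ref{lem:red} now
gives $\mathcal E_K\ge a\sqrt d\,D/320$.\qed

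\subsection{Proof of Corollary~\ref{cor:opt}}
If the minimum in Theorem~\ref{thm:lower} equals $\lambda D^2$, use
$f(x_0)-f^*\le\lambda D^2/2$. Otherwise, note that $r=r_K$ satisfies
$r\le11l\sqrt{1+K/d}$, so $\frac{dr}l(1+\frac rl)\le132(K+d)$. Apply
Corollary~\ref{cor:rate} with this $r$, with $\kappa=12$, and with the smallest
horizon $K'\ge K$ that satisfies \eqref{eq:burn}.\qed

\subsection{Proof of Proposition~\ref{prop:iso}}
Take $F(x,Z)=\frac\nu2\|x-\bar x\|^2+\langle Z,x\rangle$ with
$Z\sim\mathcal N(0,\operatorname{diag}(\sigma_i^2))$, $\|\bar x\|=D$ and
$\nu=\min\{\lambda,\sigma\sqrt{d/(lK)}/D\}$. The S-SZD estimate equals
$P_kP_k\T g_k+\frac{\nu h_kd}{2l}P_k\mathbf 1$. By symmetry, the second summand
is centered and uncorrelated with the first. So the estimate is
$\nu(x_k-\bar x)+\varepsilon_k$, where the $\varepsilon_k$ are martingale
differences with $\E\|\varepsilon_k\|^2\ge\frac dl\sigma^2$.

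By induction, each $x_k-\bar x$ is an affine combination of $x_0-\bar x$ and the
vectors $-\varepsilon_j/\nu$, $j<K$, with deterministic coefficients. The same
holds for $\hat x-\bar x$, where $\hat x$ is any weighted average. If $\beta$ is
the coefficient of $x_0-\bar x$, orthogonality and Cauchy--Schwarz give
\[
\E\|\hat x-\bar x\|^2\ge\beta^2D^2+(1-\beta)^2\frac{d\sigma^2}{lK\nu^2}\ge\frac{D^2}2 .
\]
Multiplying by $\nu/2$ concludes.\qed

\section{Limitations}
Corollary~\ref{cor:opt} involves $K+d$ in place of $K$, so we do not claim
optimality for $d/l\ll K\ll d$. The lower bound assumes, as in \cite{duchi}, that
the points used for one sample are chosen together. Algorithm~\ref{alg} needs
spherical directions, whereas \cite{sszd} also covers coordinate directions. It
stores $d\times d$ matrices, and uses $O(d^2l)$ arithmetic operations per
iteration and one eigendecomposition per epoch. Its numerical constants are large
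and have not been optimized, and it needs smaller $\alpha_k$ and $h_k$ than the
analysis of S-SZD allows. We report no experiments.

\end{document}
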